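# Unbiasedness and Concentration of HSIC via Row Differences

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the two finite-sample guarantees of Song et al. (2012) for their estimator of the Hilbert-Schmidt Independence Criterion. For $m\ge 4$ i.i.d. observations, the estimator is unbiased whenever the kernel products defining the criterion are integrable. For kernels with values in $[0,1]$, its error is at most $3\sqrt2\,\sqrt{\log(2/\delta)/m}$ with probability at least $1-\delta$, where the original constant was $8$. The idea is to read the estimator as a weighted sum of the entries of one kernel matrix, and to subtract two weights in the same row. This one subtraction yields both the mean of the estimator and a bound on the influence of an observation. No theory of U-statistics is needed.

**Keywords:** kernel methods, Hilbert-Schmidt independence criterion, unbiased estimation, concentration, U-centering

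## 1. Introduction

Suppose that we observe i.i.d. pairs $(x_1,y_1),\dots,(x_m,y_m)$ and wish to know how strongly the labels $y$ depend on the data $x$. The Hilbert-Schmidt Independence Criterion (HSIC) of Gretton et al. (2005) measures this dependence through a kernel on each domain. Song et al. (2012) select features by maximizing an estimate $\mathrm{HSIC}_1$ of the criterion, which can be computed from the two kernel matrices in $O(m^2)$ time.

### 1.1 Guarantees for the Estimator

Such a procedure is justified only if the estimate is close to the quantity it replaces. The main theoretical result of Song et al. (2012, Theorems 2 and 4) has two parts.

**I:** $\mathrm{HSIC}_1$ has mean $\mathrm{HSIC}$, provided the expectations defining the latter converge absolutely.

**II:** If both kernels take values in $[0,1]$ almost everywhere, then $|\mathrm{HSIC}_1-\mathrm{HSIC}|\le 8\sqrt{\log(2/\delta)/m}$ with probability at least $1-\delta$.

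We assume $m\ge4$ throughout. The original statement of II allows $m>1$, but the estimator is undefined for $m=2,3$.

### 1.2 Proof Strategies

The established proof works with sums over distinct pairs, triples and quadruples of indices. It relates them to matrix expressions by counting coincident indices, combines the resulting coefficients, merges the three sums into one U-statistic, and applies the inequality of Hoeffding (1963) for U-statistics. The shortest version of the algebra that we know, due to Zhang (2026), uses the same count.

We look instead at the weight that the estimator attaches to a single kernel entry. The weights in a row sum to zero, so they are determined by their differences. In a difference of two weights, the grand total and the common row total cancel, and what remains is a plain average of four-term expressions. Taking its expectation gives I. Bounding it by $2$ gives II, through the standard bounded differences inequality.

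Section 2 contains the proof, and Section 3 compares it with earlier arguments and identifies the borrowed ingredients. Appendix A reproduces the proof of the bounded differences inequality, so that no step rests on a citation.

## 2. Estimating Dependence

We first fix the notation, then establish the one lemma from which both guarantees follow.

### 2.1 The Criterion and Its Estimator

Let $z_i=(x_i,y_i)$ be i.i.d., and let $k$ and $l$ be symmetric measurable real functions on the respective domains. Set $K_{ij}=k(x_i,x_j)$ and $L_{ij}=l(y_i,y_j)$ for $i\ne j$, and $K_{ii}=L_{ii}=0$. The criterion is

$$
\mathrm{HSIC}=\mathbb E[K_{12}L_{12}]-2\,\mathbb E[K_{12}L_{13}]+\mathbb E[K_{12}L_{34}]. \tag{1}
$$

This is Equation (3) of Song et al. (2012), which expresses the squared Hilbert-Schmidt norm of the cross-covariance operator in terms of kernels. Positive definiteness plays no role below.

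Write $L_i=\sum_j L_{ij}$ for the row sums and $L_\bullet=\sum_iL_i$ for the total, and likewise for $K$. The estimator (Song et al., 2012, Equation 5) is $\mathrm{HSIC}_1=T(K,L)$, where

$$
T(K,L)=\frac1{m(m-3)}\Bigg[\sum_{i\neq j}K_{ij}L_{ij}-\frac{2}{m-2}\sum_iK_iL_i+\frac{K_\bullet L_\bullet}{(m-1)(m-2)}\Bigg].
$$

Note that $T$ is a symmetric bilinear form on symmetric matrices with zero diagonal.

### 2.2 Row Differences

Since $2\sum_iK_iL_i=\sum_{i\ne j}K_{ij}(L_i+L_j)$, we may factor out $K_{ij}$ to get

$$
T(K,L)=\frac1{m(m-2)}\sum_{i\ne j}K_{ij}W_{ij},
\qquad
W_{ij}:=\frac1{m-3}\Big[(m-2)L_{ij}-L_i-L_j+\frac{L_\bullet}{m-1}\Big]. \tag{2}
$$

**Lemma 1 (Rows of Weights)** *Let $m\ge4$ and let $L$ be a symmetric $m\times m$ matrix with zero diagonal. Then $\sum_{j\ne i}W_{ij}=0$ for each $i$, and for distinct $i,j,r$,*

$$
W_{ij}-W_{ir}=\frac1{m-3}\sum_{q\notin\{i,j,r\}}\big(L_{ij}-L_{ir}-L_{qj}+L_{qr}\big). \tag{3}
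$$

**Proof** Summing the bracket in (2) over $j\ne i$ gives

$$
(m-2)L_i-(m-1)L_i-(L_\bullet-L_i)+L_\bullet=0.
$$

Subtracting two brackets gives

$$
(m-2)(L_{ij}-L_{ir})-(L_j-L_r)=\sum_{q\notin\{j,r\}}\big[(L_{ij}-L_{ir})-(L_{qj}-L_{qr})\big],
$$

because $L_{jr}$ cancels in $L_j-L_r$. The term $q=i$ is zero. ■

The sum in (3) has $m-3$ terms, so its right-hand side is an average.

### 2.3 The Estimator Is Unbiased (Guarantee I)

**Theorem 2 (Mean of $\mathrm{HSIC}_1$)** *If $m\ge4$ and the three products in (1) are integrable, then $\mathbb E[\mathrm{HSIC}_1]=\mathrm{HSIC}$.*

**Proof** By (1), each term of the sum in (3), multiplied by $K_{ij}$, has mean $\mathrm{HSIC}$. Hence so does $K_{ij}(W_{ij}-W_{ir})$. As row $i$ sums to zero,

$$
\sum_{r\notin\{i,j\}}(W_{ij}-W_{ir})=(m-1)W_{ij}. \tag{4}
$$

Therefore $\mathbb E[K_{ij}W_{ij}]=\frac{m-2}{m-1}\,\mathrm{HSIC}$. Adding the $m(m-1)$ terms of (2) proves the claim. ■

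We do not need the U-statistic representation, but it is used elsewhere, for instance in the asymptotic theory. We therefore note that Theorem 3 of Song et al. (2012) follows as well.

**Corollary 3 (U-statistic Form)** *For $m\ge4$, $\mathrm{HSIC}_1$ is the average of $K_{ij}(L_{ij}+L_{qr}-2L_{iq})$ over all quadruples of distinct indices, and hence also the average of its symmetrization.*

**Proof** Substituting (3) and (4) into (2) gives the average of $K_{ij}(L_{ij}-L_{ir}-L_{qj}+L_{qr})$. After relabeling, both $K_{ij}L_{ir}$ and $K_{ij}L_{qj}$ have the same average as $K_{ij}L_{iq}$. ■

### 2.4 The Estimator Is Concentrated (Guarantee II)

We use two standard facts. First, a random variable confined to an interval of length $c$ has variance at most $c^2/4$, since it stays within $c/2$ of the midpoint. Second, if a measurable function $f$ of $m$ independent variables changes by at most $c>0$ when any one of them is replaced, then for $t>0$,

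$$
\Pr\big(|f-\mathbb Ef|>t\big)\le 2\exp\!\Big(-\frac{2t^2}{mc^2}\Big). \tag{5}
$$

This is the bounded differences inequality (McDiarmid, 1989), proved in Appendix A.

**Theorem 4 (Deviation of $\mathrm{HSIC}_1$)** *Let $m\ge4$ and $0<\delta<1$, and suppose that $k(x_1,x_2)$ and $l(y_1,y_2)$ lie in $[0,1]$ almost surely. Then, with probability at least $1-\delta$,*

$$
|\mathrm{HSIC}_1-\mathrm{HSIC}|\;\le\;\frac{m-1}{m-2}\sqrt{\frac{8\log(2/\delta)}{m}}\;\le\;3\sqrt2\,\sqrt{\frac{\log(2/\delta)}{m}}.
$$

**Proof** Clipping $k$ and $l$ to $[0,1]$ almost surely leaves $K$ and $L$ unchanged, so we may assume that the bounds hold everywhere.

By (3), two weights in the same row differ by at most $2$. They have mean zero, so their mean square is at most $1$. By Cauchy-Schwarz,

$$
\sum_{j\ne i}|W_{ij}|\le m-1. \tag{6}
$$

Now replace $z_i$ by any other point, and call the new matrices $K'$ and $L'$. Bilinearity and symmetry give

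$$
T(K',L')-T(K,L)=T(K'-K,\,L)+T(L'-L,\,K').
$$

In each term on the right, the first argument vanishes outside row and column $i$ and has entries in $[-1,1]$. The second argument has entries in $[0,1]$, so its weights are symmetric and satisfy (6). By (2), each term is at most $2(m-1)/(m(m-2))$ in absolute value. Thus (5) applies to $\mathrm{HSIC}_1$ with

$$
c=\frac{4(m-1)}{m(m-2)}. \tag{7}
$$

Take $t=c\sqrt{m\log(2/\delta)/2}$ and use Theorem 2. The last inequality of the theorem holds because $(m-1)/(m-2)\le3/2$. ■

Since $3\sqrt2<8$, Theorem 4 implies Guarantee II under its original hypotheses. We do not claim that the new constant is optimal.

## 3. Connections to Earlier Proofs

We now describe what the argument takes from previous work and which steps it removes.

### 3.1 Counting Overlaps

Let $U_2$, $U_3$ and $U_4$ be the averages of $K_{ij}L_{ij}$, $K_{ij}L_{iq}$ and $K_{ij}L_{qr}$ over distinct indices. Song et al. (2012) show that $\mathrm{HSIC}_1=U_2-2U_3+U_4$. In the streamlined proof of Zhang (2026, Theorem 3.2), one expands $\sum_iK_iL_i$ and $K_\bullet L_\bullet$ according to whether two index pairs coincide, meet in one point, or are disjoint. One then substitutes and simplifies three rational coefficients.

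To reach Guarantee II, the three averages are merged into one U-statistic. Hoeffding's argument rewrites this as an average over permutations of means of $\lfloor m/4\rfloor$ independent blocks, applies Jensen's inequality, and bounds the exponential moment of each block.

In our proof, Lemma 1 replaces the overlap count and the simplification of coefficients. It involves one matrix and sums over one index at a time. The merged statistic, the permutations and the blocks do not appear. Both routes finish with the exponential moment of a bounded variable, which we apply to one observation at a time.

### 3.2 U-centering

The weights $W_{ij}$ are $(m-2)/(m-3)$ times the entries of the U-centered matrix of Székely and Rizzo (2014), and the vanishing row sums are part of their Lemma 1. Huo and Székely (2016) show that the inner product of two such matrices is a U-statistic by verifying a jackknife identity.

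Zhang (2026) identifies U-centering with a least-squares projection and notes that it suffices to center one of the two matrices, as in (2). For square-integrable kernels he also obtains the conditional mean of a centered entry, and explains unbiasedness through the Hoeffding decomposition and the rank of the projection.

The four-term expression in (3) is the usual interaction contrast of a two-way table. Its product with $K_{ij}$ is a known integrand for HSIC (see Schrab, 2025). What we add is the use of the row identity (3) to obtain both the mean and the bound (6) directly from the matrix formula. We have not seen this route elsewhere.

### 3.3 Sensitivity Bounds

Bounded differences are a standard way to prove concentration of kernel statistics (e.g., Gretton et al., 2012). The device of changing one kernel matrix at a time follows Kusner et al. (2016), who bound the sensitivity of the biased estimator of HSIC. For the unbiased estimator, Kim and Schrab (2023) treat $U_2$, $U_3$ and $U_4$ separately.

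With kernels in $[0,1]$ and one observation replaced, such a termwise estimate gives $c=(2+2\cdot3+4)/m=12/m$. Inserted into (5), this yields the constant $6\sqrt2>8$, which is too weak for Guarantee II. The cancellation retained in (3) gives (7), which is at most $6/m$.

## 4. Conclusion

Unbiasedness of $\mathrm{HSIC}_1$ for integrable kernel products, and its concentration for kernels in $[0,1]$, have a common source. For $m\ge 4$, each row of weights sums to zero, and any two weights in it differ by an average of four-term contrasts. The mean of a contrast against a kernel entry is HSIC, and its size limits the influence of an observation. This proves both guarantees of Song et al. (2012), with a smaller constant in the second.

## Appendix A. Bounded Differences

For completeness we give the standard proof of (5), which is due to Hoeffding (1963) and McDiarmid (1989).

Let $D$ have mean zero and lie in an interval of length $c$, and put $\psi(\lambda)=\log\mathbb E e^{\lambda D}$. Then $\psi(0)=\psi'(0)=0$. Moreover, $\psi''(\lambda)$ is the variance of $D$ under the law reweighted by $e^{\lambda D-\psi(\lambda)}$, so it is at most $c^2/4$. Hence $\mathbb Ee^{\lambda D}\le e^{\lambda^2c^2/8}$ for all real $\lambda$.

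The function $f$ is bounded, since any two of its values differ by at most $mc$. Let $f_i(z_1,\dots,z_i)$ be its integral over the remaining variables, so that $f_0=\mathbb Ef$ and $f_m=f$. For fixed $z_1,\dots,z_{i-1}$, the difference $f_i-f_{i-1}$ has mean zero in $z_i$ and ranges over an interval of length at most $c$. Integrating out $z_m,\dots,z_1$ in turn gives

$$
\mathbb E\,e^{\lambda(f-\mathbb Ef)}\le e^{m\lambda^2c^2/8}.
$$

Markov's inequality with $\lambda=\pm4t/(mc^2)$ yields (5). ■
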